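# When Dataset Distillation Is No Better Than Subsampling: Sparse and Low-Precision Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Izzo and Zou showed that a linear regression dataset in $\mathbb R^d$ can be replaced by $d$ synthetic points which give the same model under every data-independent regularizer and in combination with any further data. These points are generally dense and real-valued, even when the data are sparse and integer-valued. We show that the compression can disappear entirely without these two freedoms. Consider $n\ge d\log^2 d$ random points in $\{0,\pm1\}^d$ with about $w$ nonzero features each, and allow every synthetic point $sw$ nonzero real features, where $s\ge2$ and $w\gg s^4\log^8d$. For $n\le d^2/w^3$ and $4d\le k\le n$, the least gradient-matching error of $k$ synthetic points is $(n-k+o(n))w^2$ with high probability. This value is attained by keeping a subset of the data and correcting the feature norms. In particular, exact distillation needs $(1-o(1))n$ points. For $n\le d^{3/2}/w^2$, the same conclusions hold if only the total number of nonzeros is limited, to $snw$, or if the features need only be multiples of $1/q$, with $s=3q^2$. Consequently, there are datasets for which $\Theta(\log d)$ fractional bits per feature are necessary and sufficient for exact distillation to $O(d)$ points.

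## 1 Introduction

Dataset distillation (DD) [17] rests on the premise that a synthetic example can do the work of many real ones. Linear regression gives the clearest support for this premise. Izzo and Zou [4, Theorem 3] replace the data by $d$ scaled singular vectors of the design matrix. This preserves the loss up to an additive constant, and with it every regularized model and every model trained after new data are added.

Their theorem counts points, but the cost of a point depends on its format. Sparse, small-integer features are cheap to store and to train on, and singular vectors have neither property. The $d$ distilled points may therefore take more space than the entire original dataset. We ask whether the theorem can be strengthened so that the distilled points stay sparse, or stay at low precision. We allow them to be less sparse or more precise than the data by a large factor, and we would accept any constant-factor reduction in their number.

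The usual arguments do not rule this out. Rank bounds stop at $d$ points. Counting parameters or bits also fails, since a dataset with half as many points and ten times as many nonzeros has a longer description than the original. We nevertheless prove that the strengthening is impossible. For random ternary data with $n\ge d\log^2d$ points and about $w\gg s^4\log^8d$ nonzeros per point, we obtain the following results.

- If each synthetic point has at most $sw$ nonzeros and $n\le d^2/w^3$, we determine the optimal error for every size $k\ge4d$, including its leading constant. Subsampling, with a correction of the feature norms, attains it.
- If $n\le d^{3/2}/w^2$, the same holds under a budget of $snw$ nonzeros in total, however they are distributed. It also holds for features which are arbitrary multiples of $1/q$, with $s=3q^2$.
- In all three settings, exact combination distillation needs $(1-o(1))n$ points. So does exact distillation of the ridge path, once the data are padded with $2d$ points and $d$ features.

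## 2 Related Work

DD was introduced in [17], and gradient matching, which supplies our error measure, in [18]. Size guarantees for linear and kernel ridge regression appear in [14, 9]. The closest work is [4], whose definitions we use. Lower bounds for squared losses based on the rank of the distilled Hessian appear in [3, 6]. Such bounds cannot exceed $d$, whereas ours reach $d^{2-o(1)}$ for sparse points and $d^{3/2-o(1)}$ for low-precision points. Quantization of distilled data has been studied empirically [15].

Our problem asks for a short, sparse factorization of a Gram matrix. Lower bounds on fill-in [7] concern the triangular factors produced by elimination. Kumar and Volk [5] construct positive semidefinite matrices with no sparse symmetric factorization. Our matrices do have one, and we show that it cannot be shortened. Nelson and Nguyễn [13] bound the sparsity of linear dimension-reducing maps, while our distilled features may be arbitrary functions of the data. Exact factorization over the integers is Mordell's quadratic Waring problem, for which Beli et al. [2] prove an upper bound of $e^{O(\sqrt d)}$ rows. That is the case $q=1$; our interest is in lower bounds which survive as $q$ grows.

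The proof uses three known ideas. The first is that conditioning on a few random variables makes a typical remaining pair nearly independent [12, 1]. The second is Marton's sequential coupling [11]. The third is that a flat spectrum obstructs low-rank approximation when the errors have bounded magnitude, as in spectral bounds for matrix rigidity [8]. Near-independence alone does not control rare, large inner products. The main additional step handles these by revealing a small random sample of the entries of each column.

## 3 Notation & Formal Problem Statement

The original dataset $\mathcal D_{\rm orig}$ has design matrix $X\in\mathbb R^{n\times d}$, with rows $x_a$, and labels $y$. A distilled dataset $\mathcal D_{\rm dist}$ has design matrix $\widetilde X\in\mathbb R^{k\times d}$, with rows $\tilde x_a$, and labels $\tilde y$. Write
$$Q=X^\top X,\qquad b=X^\top y,\qquad \widetilde Q=\widetilde X^\top\widetilde X,\qquad \tilde b=\widetilde X^\top\tilde y .$$
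As in [4], the loss is $\mathcal L(\theta)=\|X\theta-y\|^2$, without normalization. We write $\operatorname{nnz}$ for the number of nonzero entries. Logarithms are natural, and the distilled labels are unrestricted real numbers.

**Definition 1** ([4]). *$\mathcal D_{\rm dist}$ is a* hyperparameter distillation (HD) *if it has the same ridge solution as $\mathcal D_{\rm orig}$ at every regularization strength. It is a* combination distillation (CD) *if the two datasets have the same least-squares solution whenever the same additional points are appended to both.*

**Definition 2.** *The* gradient-matching error *of $\mathcal D_{\rm dist}$ is*
$$\operatorname{err}(\mathcal D_{\rm dist})=\tfrac14\,\mathbb E_{\theta\sim N(0,I)}\|\nabla\mathcal L_{\rm dist}(\theta)-\nabla\mathcal L_{\rm orig}(\theta)\|^2=\|\widetilde Q-Q\|_F^2+\|\tilde b-b\|^2 .$$

The $d$-point construction of [4] has error zero.

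**Data model.** The entries of $X$ are independent. Each equals $+1$ or $-1$ with probability $p/2$, and $0$ otherwise, where $p=w/d$. The labels are arbitrary. The quantities $n$, $w$ and the allowed overhead $s$ depend on $d$, and we assume throughout that
$$s\ge2,\qquad \frac{w}{s^4\log^8d}\to\infty,\qquad d\log^2d\le n\le \frac{d^2}{w^3}.\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$. All $o(\cdot)$ terms are uniform in $k$, in the labels and in the distilled dataset.

## 4 Theoretical Results

### 4.1 Sparse Distillation

We start with a baseline. Keep $k-4d$ of the original points, and use four integer points on each coordinate axis to restore the diagonal of $Q$.

**Proposition 1.** *Assume (1). W.h.p., for every $4d\le k\le n$, some dataset of this form has error at most $(n-k+o(n))w^2$. Each of its points has at most $2w$ nonzero features, all integers.*

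The off-diagonal part of $Q$ has squared Frobenius norm $(1+o(1))nw^2$. The baseline thus captures a fraction $k/n-o(1)$ of the interactions between features. Our main result is that sparse synthetic points capture no more.

**Theorem 1.** *Assume (1). W.h.p., every dataset of $k\le n$ points with at most $sw$ nonzero real features per point satisfies*
$$\operatorname{err}(\mathcal D_{\rm dist})\ \ge\ \|\widetilde Q-Q\|_F^2\ \ge\ (n-k-o(n))\,w^2.\tag{2}$$

When $w=d^{o(1)}$, the theorem covers $n$ up to $d^{2-o(1)}$. This exponent is optimal: by Carathéodory's theorem, $d(d+1)/2$ rescaled original points always reproduce $Q$ (see [10]).

One might hope to do better by spending the storage on a few long points. In a smaller range of $n$, this fails too.

**Theorem 2.** *Assume (1) and $n\le d^{3/2}/w^2$. W.h.p., (2) holds for every dataset of $k\le n$ points with $\operatorname{nnz}(\widetilde X)\le snw$.*

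For example, take $n=\lfloor d^{1.4}\rfloor$, $w=\log^{13}d$ and $s=\log d$. For large $d$, an exact distillation cannot remove even one percent of the points, although it may use about $\log d$ times as many nonzeros as the data.

Theorem 2 needs a polynomial restriction on $s$ in terms of $w$, since its conclusion fails at $s=2w$.

**Proposition 2.** *Assume (1). W.h.p., there is a dataset of $d$ points with $\operatorname{nnz}(\widetilde X)\le 2nw^2$ and error $o(nw^2)$.*

To prove the two theorems, we view each *feature* as a pair $(u,v)$, consisting of its column in $X$ and its column in $\widetilde X$. Small error means that $u^\top u'\approx v^\top v'$ for typical pairs of features. There are only $d$ features, so this gives no rank obstruction beyond $d$. However, sparse columns have low entropy. We use this to show that the relation persists, after truncation, for independent draws from a posterior distribution. Under that distribution $u$ is spread over almost all $n$ dimensions while $v$ has only $k$, and a rank argument applies.

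### 4.2 Low-Precision and Exact Distillation

We now drop the sparsity requirement and restrict only the precision.

**Theorem 3.** *Let $q=q(d)$ be a positive integer. Assume (1) with $s=3q^2$, and $n\le d^{3/2}/w^2$. W.h.p., (2) holds for every dataset of $k\le n$ points with features in $q^{-1}\mathbb Z$.*

The three theorems give impossibility results for both tasks of Definition 1.

**Corollary 1.** *Under the assumptions of Theorem 1, 2 or 3, the following hold w.h.p. for distilled datasets obeying the restriction in that theorem.*

*(a) Every CD of $\mathcal D_{\rm orig}$ has at least $(1-o(1))n$ points.*

*(b) There are positive integers $t_1,\dots,t_d$ and integer labels for the $n+2d$ points*
$$(x_a,0)\quad(a\le n),\qquad (e_j,e_j),\ (0,t_je_j)\quad(j\le d)$$
*in $\mathbb R^{2d}$ such that every HD of this padded dataset has at least $(1-o(1))n$ points.*

For any $q\le d^{1/33}$, we may take $w=q^8\log^9d$ and $n=\lfloor d^{3/2}/w^2\rfloor$. The lower bound is then
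$$(1-o(1))\,\frac{d^{3/2}}{q^{16}\log^{18}d}.\tag{3}$$
Thus, with $o(\log d)$ fractional bits, some datasets need $d^{3/2-o(1)}$ points. Logarithmically many bits do restore linear size.

**Proposition 3.** *Assume (1), and let $q\ge512d^2$ be a power of $4$. W.h.p., there is a dataset of at most $8d$ points with features in $q^{-1}\mathbb Z$ and error zero.*

Take $q$ in (3) to be the largest power of two below $d^{1/33}$, so that the bound is superlinear in $d$. For the resulting data, $\Theta(\log d)$ fractional bits are necessary and sufficient for a CD with $O(d)$ points.

## 5 Discussion

In [4], linear regression is the model for which exact distillation succeeds. Our results show that this success depends on allowing distilled points which are much denser and more precise than the data. In the regimes above, an optimal synthetic point is worth asymptotically one real point, regardless of the computation spent on finding it.

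**Limitations & Future Work** The results are asymptotic and do not cover constant $w$. The critical overhead in Theorem 2 lies between $w^{1/4}/\log^2d$ and $w$, up to constants, and we do not know where. We also do not know whether Theorems 2 and 3 extend to $n=d^{2-o(1)}$. The padding in Corollary 1(b) ensures that the ridge path determines the Gram matrix, and it may be unnecessary. Finally, our approximate bounds concern gradient matching. They do not by themselves bound the test error of any one fitted model.

## A Proofs Deferred from Section 4.1

Throughout, $d$ is sufficiently large. Let $\pi$ be the law of one entry of $X$, and put
$$\ell=\log d,\qquad r=np=\frac{nw}{d},\qquad \rho=np^2=pr=\frac{nw^2}{d^2}.$$
By (1), we have $w\le r\le d/w^2$, $\ 1/d\le\rho\le1/w$, and $\sqrt n\,w\le d/\sqrt w$.

Call $X$ *regular* if every row has at most $2w$ nonzeros and every column has at most $2r$. By Chernoff's bound, w.h.p. $X$ is regular and, moreover, every row has $(1+o(1))w$ nonzeros.

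Call $\widetilde X$ *admissible* if
$$\operatorname{nnz}(\widetilde X)\le snw\qquad\text{and}\qquad\sum_a\|\tilde x_a\|_1^2\le d^2 .$$

**Lemma 1.** *Suppose that $X$ is regular, $k\le n$, and $\|\widetilde Q-Q\|_F^2\le nw^2$. Then*
$$\|\widetilde X\|_F^2\le3nw,\qquad \max_j\widetilde Q_{jj}\le d.\tag{4}$$
*Under the hypotheses of Theorem 1 or of Theorem 2, $\widetilde X$ is also admissible.*

*Proof.* We have $\operatorname{tr}\widetilde Q\le2nw+\sqrt{dn}\,w\le3nw$ and $\widetilde Q_{jj}\le2r+\sqrt n\,w\le d$.

Let $m_a=\operatorname{nnz}(\tilde x_a)$, so that $\|\tilde x_a\|_1^2\le m_a\|\tilde x_a\|^2$. In Theorem 1, $m_a\le sw$. Hence $\sum_a m_a\le snw$ and $\sum_a\|\tilde x_a\|_1^2\le3snw^2=3s\rho d^2\le d^2$.

For Theorem 2, regularity and the Schur test give $\|Q\|_{\rm op}\le4rw$. The function $\varphi(t)=\max(t-4rw,0)^2$ is convex and vanishes at $0$. If $\xi_1,\dots,\xi_d$ are orthonormal eigenvectors of $\widetilde Q$, then
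$$\sum_a\varphi(\|\tilde x_a\|^2)\le\operatorname{tr}\varphi(\widetilde X\widetilde X^\top)=\operatorname{tr}\varphi(\widetilde Q)\le\sum_i\big(\xi_i^\top(\widetilde Q-Q)\xi_i\big)^2\le nw^2 .$$
Since $\sum_am_a^2\le d\cdot snw$, Cauchy–Schwarz and $n\le d^{3/2}/w^2$ give
$$\sum_am_a\|\tilde x_a\|^2\le4rw\cdot snw+\sqrt{dsnw}\sqrt{nw^2}\le d^2\Big(\frac{4s}{w}+\sqrt{\frac sw}\Big)\le d^2.\qquad\square$$

The next lemma contains the main argument.

**Lemma 2.** *Assume (1) and fix $\eta\in(0,1)$. For all large $d$ and every $k\le n$, the following event $\mathcal B$ has probability at most $e^{-n}$: the matrix $X$ is regular, and some admissible $\widetilde X\in\mathbb R^{k\times d}$ satisfies*
$$\|\widetilde Q-Q\|_F^2\le(n-k-\eta n)w^2 .$$

*Proof.* Suppose that $\Pr(\mathcal B)>e^{-n}$. Set $\beta=1-k/n$, so that $\beta\ge\eta$, and define
$$\kappa=\Big(\frac{s^4\ell^8}{w}\Big)^{1/9}=o(1),\qquad f=\frac{\kappa}{64\sqrt s\,\ell},\qquad L=\frac{10\ell}{f^2}.$$

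**Step 1: Discretization.** For each $X\in\mathcal B$, fix a witness $\widetilde X$ and round its entries toward zero to multiples of $d^{-5}$. This preserves admissibility and (4). Each column moves by at most $d^{-4}$, so $\widetilde Q$ moves by at most $2d^{-5/2}$ in Frobenius norm. The squared error therefore increases by at most $1$, and
$$d^{-2}\|\widetilde Q-Q\|_F^2\le(\beta-\eta/2)\rho.\tag{5}$$

From now on, draw $X$ conditionally on $\mathcal B$. Stack $X$ above $\widetilde X$ to form $Z\in\mathbb R^{(n+k)\times d}$, and write its columns as $z=(u,v)\in\mathbb R^n\times\mathbb R^k$. For every outcome:

- Each column has squared norm at most $2d$.
- The average squared norm of a column is at most $5r$.
- The average number of nonzeros in a column is at most $(s+2)r\le2sr$.
- The squared $\ell_1$ norms of the rows sum to at most $d^2+4nw^2\le2d^2$.

There are fewer than $d^8$ possible (position, value) pairs for an entry of a column. Listing pairs and appending an end marker gives a prefix code. Hence any random set $\Lambda$ of such pairs has Shannon entropy
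$$H(\Lambda)\le8\ell\,(1+\mathbb E|\Lambda|).\tag{6}$$

For two columns, define
$$Y(z,z')=u^\top u'-v^\top v'=z^\top Jz',\qquad J=\operatorname{diag}(I_n,-I_k).$$
Let $\widehat Y$ be $Y$ clipped to the interval $[-L/\kappa,L/\kappa]$.

**Step 2: Passing to independent columns.** Given $X$, let $z_1,z_2,\dots$ be independent, uniformly chosen columns of $Z$. By (6), $H(z_1)\le h:=24s\ell r$. The sequence is exchangeable, so
$$I(z_{t+1};z_{t+2}\mid z_{\le t})=H(z_{t+1}\mid z_{\le t})-H(z_{t+2}\mid z_{\le t+1}).$$
The sum of these terms over $0\le t<\lceil\kappa rd/h\rceil$ is at most $h$. We can therefore fix $t\le\kappa rd/h$ such that $\zeta=(z_1,\dots,z_t)$ satisfies
$$H(\zeta)\le\kappa rd,\qquad \delta:=I(z_{t+1};z_{t+2}\mid\zeta)\le\frac{h^2}{\kappa rd}=\frac{576s^2\ell^2}{\kappa w}\rho .$$
In particular, $(L/\kappa)^2\delta=O\big(s^4\ell^8/(\kappa^7w)\big)\rho=O(\kappa^2\rho)$.

Given $\zeta$, let $z,z'$ be independent draws from the conditional law of $z_{t+1}$. The laws $P$ of $(\zeta,z_{t+1},z_{t+2})$ and $P'$ of $(\zeta,z,z')$ satisfy
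$$\|\sqrt P-\sqrt{P'}\|_2^2\le\operatorname{KL}(P\|P')=\delta .$$
Also, $\mathbb E_PY^2\le(\beta-\eta/2)\rho$ by (5). The triangle inequality gives
$$\|\widehat Y\sqrt{P'}\|_2\le\|\widehat Y\sqrt P\|_2+(L/\kappa)\sqrt\delta,$$
and hence
$$\mathbb E\,\widehat Y(z,z')^2\le(\beta-\eta/2+o(1))\rho.\tag{7}$$

**Step 3: Tags.** Given $(\zeta,z)$, form a *tag* $\Lambda$ by including each pair $(a,z[a])$ independently with probability $\min(1,f|z[a]|)$. Here $z[a]$ denotes the $a$-th coordinate. Cauchy–Schwarz gives $\mathbb E\|z\|_1\le\sqrt{2sr\cdot5r}\le4\sqrt s\,r$. By (6),
$$H(\Lambda)\le8\ell+\kappa r/2\le\kappa r .$$

Form $\Lambda'$ independently from $z'$. Let $\mathcal N$ be the event that the two tags share no position. Conditional independence and Jensen's inequality give
$$\Pr(\mathcal N^c)\le f^2\,\mathbb E\sum_a\big(\mathbb E[\,|z[a]|\mid\zeta]\big)^2\le\frac{f^2}{d^2}\,\mathbb E\sum_a\|Z_{a,\cdot}\|_1^2\le2f^2.\tag{8}$$

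**Step 4: The original column remains spread out.** Conditioning on $\mathcal B$ costs at most $n$ in relative entropy, so
$$\mathbb E\operatorname{KL}\big(\operatorname{Law}(X\mid\zeta)\,\|\,\pi^{\otimes nd}\big)\le n+H(\zeta).$$
Relative entropy with respect to a product measure is superadditive over the columns. Moreover, $\operatorname{Law}(u\mid\zeta)$ is the average of the conditional laws of the $d$ columns of $X$. We apply convexity, and then condition further on $\Lambda$, to obtain
$$\mathbb E\operatorname{KL}\big(\operatorname{Law}(u\mid\zeta,\Lambda)\,\|\,\pi^{\otimes n}\big)\le\frac{n+H(\zeta)}d+H(\Lambda)\le3\kappa r.\tag{9}$$

Given $(\zeta,\Lambda)$, couple $u$ with a vector $g\sim\pi^{\otimes n}$ one coordinate at a time. At coordinate $a$, use a maximal coupling of $\pi$ with the law $\nu_a$ of $u[a]$ given $\zeta$, $\Lambda$ and the earlier coordinates of $u$.

Let $K_a=\operatorname{KL}(\nu_a\|\pi)$ and $\epsilon_x=\sqrt{\nu_a(x)}-\sqrt{\pi(x)}$, so that $\sum_x\epsilon_x^2\le K_a$. The conditional probability that the two coordinates differ is at most
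$$\sum_{x=\pm1}|\nu_a(x)-\pi(x)|\le\sum_{x=\pm1}\big(\epsilon_x^2+2|\epsilon_x|\sqrt{\pi(x)}\big)\le K_a+2\sqrt{pK_a}.$$
By the chain rule and (9), $\sum_a\mathbb EK_a\le3\kappa r$. Thus
$$\mathbb E\|u-g\|^2\le4\big(3\kappa+2\sqrt{3\kappa}\big)r=o(r).\tag{10}$$

Adjoin $g$ to $(\zeta,z,\Lambda)$ using this coupling. Adjoin $g'$ in the same way, so that $(z,\Lambda,g)$ and $(z',\Lambda',g')$ are i.i.d. given $\zeta$. Conditionally on $\zeta$, or on $(\zeta,\Lambda)$, the variables $g[a]/\sqrt p$ are centered and orthonormal. Under either conditioning, Bessel's inequality gives, for any random vector $\xi$,
$$\|\mathbb E[\xi g^\top]\|_F^2\le p\,\mathbb E\|\xi\|^2.\tag{11}$$

**Step 5: The rank obstruction.** The matrix $\mathbb E[vg^\top\mid\zeta]$ has only $k$ rows. Let $A=A(\zeta)$ be the orthogonal projection onto an $(n-k)$-dimensional subspace of its kernel, and put $T=g^\top Ag'$. Writing $Y=Y(z,z')$, we have
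$$\mathbb E[YT\mid\zeta]=\|\mathbb E[ug^\top\mid\zeta]A\|_F^2=\big\|pA+\mathbb E[(u-g)g^\top\mid\zeta]A\big\|_F^2 .$$
Now $\|pA\|_F^2=\beta\rho$. By (10) and (11), the other summand has expected squared norm $o(pr)=o(\rho)$. Hence $\mathbb E[YT]\ge(\beta-o(1))\rho$.

We next discard the pairs whose tags meet. Let $G=\mathbb E[zg^\top\mid\zeta,\Lambda]$, and define $G'$ likewise. Then
$$\mathbb E[YT\mid\zeta,\Lambda,\Lambda']=\langle GA,JG'A\rangle_F,\tag{12}$$
which is at most $\|G\|_F\|G'\|_F$ in absolute value. By (11), $\mathbb E[\|G\|_F^2\mid\zeta]\le5pr=5\rho$. Since $G$ and $G'$ are independent given $\zeta$, Cauchy–Schwarz and (8) give $|\mathbb E[YT1_{\mathcal N^c}]|\le5\sqrt2f\rho=o(\rho)$. Therefore
$$\mathbb E[YT1_{\mathcal N}]\ge(\beta-o(1))\rho.\tag{13}$$

**Step 6: Removing the clipping.** Given $(\zeta,\Lambda,\Lambda')$, draw independent copies $(z^\circ,g^\circ)$ of $(z,g)$ and $(z'^\circ,g'^\circ)$ of $(z',g')$. Define
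$$\Delta=(z-z^\circ)^\top J(z'-z'^\circ),\qquad\Delta_T=(g-g^\circ)^\top A(g'-g'^\circ).$$
Since $g$ is conditionally centered, $\mathbb E[(z-z^\circ)(g-g^\circ)^\top\mid\zeta,\Lambda]=2G$. Together with (12), this gives
$$\mathbb E[\Delta\Delta_T1_{\mathcal N}]=4\,\mathbb E[YT1_{\mathcal N}].$$
Also $\mathbb E\Delta_T^2=4p^2(n-k)=4\beta\rho$. By (13), Cauchy–Schwarz and $\beta\ge\eta$,
$$\mathbb E[\Delta^21_{\mathcal N}]\ge4(\beta-o(1))\rho.\tag{14}$$

We now bound the same quantity from above. Let $\bar z$ be $z$ with all entries of magnitude at least $1/f$ replaced by zero. Such entries always belong to the tag, so $z$ and $z^\circ$ have the same ones. Thus $z-z^\circ=\bar z-\bar z^\circ$, and likewise for $z'$.

Put $\Omega(z,z')=\sum_a|\bar z[a]\,\bar z'[a]|$. By the construction of the tags, $\Pr(\mathcal N\mid\zeta,z,z')\le e^{-f^2\Omega(z,z')}$. It follows that
$$\Pr\big(\mathcal N\text{ and }\Omega(z,z')>L\big)\le d^{-10}.$$
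Each of the four pairs in $\{z,z^\circ\}\times\{z',z'^\circ\}$ has the same joint law with $(\zeta,\Lambda,\Lambda')$. Hence $|\Delta|\le4L$ on $\mathcal N$, apart from an event of probability at most $4d^{-10}$. On that exceptional event we still have $|\Delta|\le8d$.

Define the clipped version
$$\widehat\Delta=\widehat Y(z,z')-\widehat Y(z^\circ,z')-\widehat Y(z,z'^\circ)+\widehat Y(z^\circ,z'^\circ).$$
The difference of two conditionally i.i.d. variables has at most twice their second moment. Applying this once in each argument gives $\mathbb E\widehat\Delta^2\le4\,\mathbb E\widehat Y^2$.

We have $\Delta=\widehat\Delta$ unless one of the four values is clipped. By Markov's inequality, this happens with probability at most $4(\kappa/L)^2\,\mathbb E\widehat Y^2$. Combining these facts with (7),
$$\mathbb E[\Delta^21_{\mathcal N}]\le4\,\mathbb E\widehat Y^2+64\kappa^2\,\mathbb E\widehat Y^2+256d^{-8}\le4(\beta-\eta/2+o(1))\rho .$$
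This contradicts (14) for large $d$. None of the $o(1)$ terms depends on $k$. $\square$

*Proof of Theorems 1 and 2.* Fix $\eta\in(0,1)$. Suppose that $X$ is regular and that an allowed dataset satisfies $\|\widetilde Q-Q\|_F^2\le(n-k-\eta n)w^2$. By Lemma 1, $\widetilde X$ is admissible. By Lemma 2 and a union bound over $k$, this has probability at most $(n+1)e^{-n}$. Since $X$ is regular w.h.p., letting $\eta$ tend to zero sufficiently slowly proves (2). $\square$

*Proof of Proposition 1.* Let $O_a$ be the off-diagonal part of $x_ax_a^\top$. W.h.p., $\|O_a\|_F^2=(1+o(1))w^2$ for all $a$. The cross terms sum to
$$S=\sum_{a\ne a'}\langle O_a,O_{a'}\rangle_F=4\sum_{a<a'}\sum_{i<j}X_{ai}X_{aj}X_{a'i}X_{a'j}.$$
The monomials on the right are centered and pairwise uncorrelated. Hence $\mathbb ES^2\le4n^2d^2p^4=4(nw^2/d)^2$, and $|S|=o(nw^2)$ w.h.p. In particular,
$$\Big\|\sum_aO_a\Big\|_F^2=(1+o(1))nw^2.\tag{15}$$

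Let $U$ be a uniformly random set of $m=n-k+4d$ rows to discard. Then
$$\mathbb E_U\Big\|\sum_{a\in U}O_a\Big\|_F^2\le m\max_a\|O_a\|_F^2+|S|=(n-k+o(n))w^2 .$$
Fix a set $U$ meeting this bound. For each $j$, write $c_j=\sum_{a\in U}X_{aj}^2$ as a sum of four integer squares, and add the corresponding four multiples of $e_j$. This gives $Q-\widetilde Q=\sum_{a\in U}O_a$.

The $j$-th coordinate of $\sum_{a\in U}y_ax_a$ vanishes whenever $c_j=0$. We can therefore label the added points so that $\tilde b=b$. $\square$

**Lemma 3.** *Under (1), w.h.p. $\|Q-rI\|_{\rm op}=o(r)$.*

*Proof.* The matrix Chernoff bound [16] states the following. If $M_a$ are independent $d\times d$ matrices with $0\preceq M_a\preceq RI$ and $\sum_a\mathbb EM_a=\mu I$, then for $0<\epsilon<1$,
$$\Pr\Big(\Big\|\sum_aM_a-\mu I\Big\|_{\rm op}\ge\epsilon\mu\Big)\le2d\,e^{-\epsilon^2\mu/(3R)}.$$
Take $M_a=x_ax_a^\top1\{\|x_a\|^2\le2w\}$, $R=2w$ and $\epsilon=\ell^{-1/4}$. By symmetry, the mean is a multiple of $I$, with $\mu=(1-o(1))r$. Since $r/w=n/d\ge\ell^2$, the probability tends to zero. Finally, $\sum_aM_a=Q$ whenever $X$ is regular. $\square$

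*Proof of Proposition 2.* Put $E=Q-rI$ and
$$\widetilde X=\sqrt r\,I+\frac{E}{2\sqrt r}.$$
W.h.p., $\operatorname{nnz}(\widetilde X)\le d+\sum_a\operatorname{nnz}(x_a)^2\le2nw^2$. Since $\mathbb E\sum_jE_{jj}^2\le dr=nw$, Markov's inequality and (15) give $\|E\|_F^2=O(nw^2)$ w.h.p. We have $\widetilde Q-Q=E^2/(4r)$, so Lemma 3 yields
$$\|\widetilde Q-Q\|_F^2\le\frac{\|E\|_{\rm op}^2\|E\|_F^2}{16r^2}=o(nw^2).$$
Lemma 3 also shows that $\widetilde X$ is invertible, so the labels can be chosen to make $\tilde b=b$. $\square$

## B Proofs Deferred from Section 4.2

*Proof of Theorem 3.* We may assume that $X$ is regular and that $\|\widetilde Q-Q\|_F^2\le nw^2$, since (2) is immediate when the latter fails. Every nonzero entry of $\widetilde X$ has magnitude at least $1/q$. By (4),
$$\operatorname{nnz}(\widetilde X)\le q^2\|\widetilde X\|_F^2\le3q^2nw,$$
and Theorem 2 applies. $\square$

*Proof of Corollary 1.* (a) Append the points $e_1,\dots,e_d$ with label vector $c$. A CD must satisfy
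$$(Q+I)^{-1}(b+c)=(\widetilde Q+I)^{-1}(\tilde b+c)$$
for all $c$. This forces $\widetilde Q=Q$, and (2) gives $k\ge n-o(n)$.

(b) The padded dataset has the positive definite Gram matrix
$$M=\begin{pmatrix}Q+I&I\\ I&I+\operatorname{diag}(t_1^2,\dots,t_d^2)\end{pmatrix}.$$
We first show that $M$ has simple spectrum for some positive real $t_j$. Choose these to maximize the number of distinct eigenvalues, and suppose that an eigenvalue $\lambda$ has an eigenspace $V$ of dimension at least two.

No eigenvector has the form $(\xi,0)$, since the second block of the eigenvalue equation would give $\xi=0$. Hence some coordinate vector $e=(0,e_j)$ is not orthogonal to $V$.

Increasing $t_j$ replaces $M$ by $M+\tau ee^\top$ with $\tau>0$. Suppose that $(M+\tau ee^\top)\psi=\lambda\psi$. Pairing with a vector of $V$ not orthogonal to $e$ shows that $e^\top\psi=0$. The new $\lambda$-eigenspace is thus $V\cap e^\perp$, of dimension $\dim V-1\ge1$. For small $\tau$, the eigenvalue $\lambda$ has split, while eigenvalues which were distinct remain distinct. This contradicts maximality.

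The discriminant of the characteristic polynomial is therefore a nonzero polynomial in $t_1,\dots,t_d$. Fix positive integers at which it does not vanish.

Let $X_+$ be the padded design matrix, and let $c=X_+^\top y_+$ for labels $y_+$. Since $X_+$ has full column rank and $M$ has simple spectrum,
$$\det[c,Mc,\dots,M^{2d-1}c]$$
is a nonzero polynomial in $y_+$. Fix integer labels at which it does not vanish.

Let an HD have Gram matrix $\widetilde M$ and feature–label vector $\tilde c$. Then
$$(M+\lambda I)^{-1}c=(\widetilde M+\lambda I)^{-1}\tilde c\qquad\text{for all }\lambda>0 .$$
Expanding in $1/\lambda$ gives $M^ic=\widetilde M^i\tilde c$ for every $i\ge0$. Hence $\widetilde M$ and $M$ agree on the basis $c,Mc,\dots,M^{2d-1}c$, and $\widetilde M=M$.

Now delete the last $d$ features of the distilled points. The sparsity or precision restriction still holds, and the Gram matrix becomes $Q+I$. Its squared Frobenius distance from $Q$ is $d=o(nw^2)$, so (2) again gives $k\ge n-o(n)$. $\square$

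*Proof of Proposition 3.* We round a real factorization and then represent the remainder exactly, a strategy also used in [2]. By regularity and Lemma 3, w.h.p. $Q\succeq I$ and $Q_{jj}\le d$ for all $j$.

Round the entries of $(Q-I/2)^{1/2}$ toward zero to multiples of $1/q$, and call the result $F$. Its rows are our first $d$ points. The remainder $R=Q-F^\top F$ has entries in $q^{-2}\mathbb Z$. With $\epsilon=1/(64d)$, it differs from $I/2$ entrywise by at most $2d/q\le\epsilon/4$.

We eliminate the rows and columns of $R$ in order, maintaining that the remaining block is entrywise within $\epsilon$ of $I/2$. At step $i$, successive rounding toward zero writes each entry with $j>i$ as
$$R_{ij}=\frac{c_j}{4}+\frac{c_j'}{\sqrt q}+\frac{c_j''}{q},\qquad c_j,c_j',c_j''\in q^{-1}\mathbb Z,$$
where $|c_j|\le4\epsilon$ and $|c_j'|,|c_j''|\le q^{-1/2}$.

Add three points which vanish before coordinate $i$. Their $i$-th coordinates are $1/4$, $1/\sqrt q$ and $1/q$, and their later coordinates are $c_j$, $c_j'$ and $c_j''$, respectively. Subtracting their outer products from $R$ clears the off-diagonal part of row and column $i$. The remaining diagonal entry is a positive multiple of $q^{-2}$. By the four-square theorem, four points in $q^{-1}\mathbb Z\,e_i$ clear it as well.

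Each step changes the entries of the remaining block by at most $16\epsilon^2+2/q$. The total over $d$ steps is at most $\epsilon/2$, so the invariant holds throughout.

We obtain $8d$ points with $\widetilde Q=Q$. Since $Q$ is invertible, $\widetilde X$ has full column rank, and the labels can be chosen so that $\tilde b=b$. $\square$
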